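# Minimum cost multiflows by Õ(√n) single-commodity flow computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karzanov proved that an undirected network with integral edge capacities has a half-integral maximum multiflow of minimum cost, and that one can be found in polynomial time. This was later extended to vertex capacities and to flows weighted by a tree metric. The running times published for these problems are at least quadratic on sparse graphs.

We reduce the problem with vertex capacities, edge costs and tree-metric weights to Õ(√n) ordinary minimum-cost flow problems with Õ(m) arcs each. Here n and m count the vertices and edges, the data are integers bounded by U, and Õ hides powers of log(nU). The number of terminals does not enter the bound. A half-integral optimal dual solution is found deterministically in time $m^{1+o(1)}\sqrt n\,\log^{O(1)}U$. A half-integral optimal multiflow, in compact form, is found within the same expected time.

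## 1. Introduction

For a graph G, we write VG and EG for its vertex-set and edge-set. A *network* $N=(G,T,c,a)$ consists of a connected undirected simple graph G, a set $T\subset VG$ of at least two pairwise non-adjacent *terminals*, and two integer-valued functions. These are a positive *capacity* c on the set $W:=VG-T$ of *inner* vertices and a nonnegative *cost* a on EG. Put $n:=|VG|$, $m:=|EG|$ and $k:=|T|$. If g is a function on vertices or on edges and P is a walk, then g(P) is the sum of g along P, counted with multiplicities.

A *T-path* is a simple path whose ends are distinct terminals and whose other vertices are inner. A *multiflow* is a nonnegative function f on the T-paths such that

$$\sum(f(P)\mid v\in P)\le c(v)\quad\text{for all }v\in W.\tag{1}$$

Its *value* is $\sum f(P)$ and its *cost* is $\sum f(P)a(P)$. Our starting point is the problem

(2) *given N, find a multiflow of maximum value and, subject to this, of minimum cost.*

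The version with edge capacities is a special case. Subdivide each edge by a vertex that inherits its capacity, and give the original inner vertices capacities too large to be reached.

For edge capacities, Karzanov [Ka] proved that (2) has a half-integral solution and found one in strongly polynomial time by general linear programming. Goldberg and Karzanov [GK] gave scaling algorithms. Hirai [Hi2] needs $O(n\log(nU))$ maximum flow computations in networks with O(km) arcs, where $U\ge2$ bounds the numbers in the input.

For vertex capacities, half-integrality and strongly polynomial solvability are due to Pap [Pa] when a = 0, and to Babenko and Karzanov [BK] in general. Hirai [Hi3] solves the case a = 0 in time $O(mn^3\log k)$. Hirai and Ikeda [HI] solve (2) in time $O(mn^3k^4\log(nU))$. One may also group the flows into $\lceil\log_2k\rceil$ commodities and apply the general high-accuracy method of van den Brand and Zhang [BZ]. This takes time $\tilde O(\sqrt m\,n^{\omega-1/2})$, where ω is the exponent of matrix multiplication. On sparse graphs each of these bounds is at least quadratic.

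Merely listing the paths of a multiflow can take quadratic time. We therefore output a *turn table*, which gives the amount passing through each pair of edges at each inner vertex. It has O(m) nonzero entries. Following it yields the paths in time proportional to their total length.

**Theorem 1.** *The turn table of a half-integral solution of (2) can be found in expected time $m^{1+o(1)}\sqrt n\,\log^{O(1)}U$ by a randomized algorithm whose answer is always correct. With edge capacities the expected time is $m^{3/2+o(1)}\log^{O(1)}U$.*

We prove this for a wider class of objectives. Let Γ be a tree with positive edge lengths, viewed as a continuous metric space with distance d. Suppose that each terminal s is placed at a vertex ρ(s) of Γ, and that the numbers $\mu(s,t):=d(\rho(s),\rho(t))$ are integers not exceeding U. We may assume that every vertex of Γ of degree at most two carries a terminal. For an s−t walk P put $\mu(P):=\mu(s,t)$. Consider the program

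$$\text{maximize }\sum f(P)\,(\mu(P)-a(P))\text{ over all multiflows }f,\tag{3}$$

and its dual

$$\text{minimize }cl:=\sum c(v)l(v)\ \text{ subject to }\ l\in\mathbf R_+^W\text{ and }a(P)+l(P)\ge\mu(P)\text{ for all T-paths }P.\tag{4}$$

The half-integrality and strongly polynomial solvability of (3) are due to Hirai [Hi1]; see also [Hi3].

Put $L:=\log(nU)$, and let Õ suppress factors $L^{O(1)}$. A *flow computation* means solving one minimum-cost flow problem in a digraph with Õ(m) arcs and integer data of Õ(1) bits, together with Õ(m) other operations. By a theorem of van den Brand et al. [B+], such a problem with m arcs, capacities and demands at most U′ and costs at most C′ in absolute value is solved deterministically in time $m^{1+o(1)}\log U'\log C'$. So a flow computation takes time $m^{1+o(1)}\log^{O(1)}U$.

**Theorem 2.** *Let c, a and μ be integer-valued and bounded by U, with μ given by a tree as above.*

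*(i) A half-integral optimal solution of (4) can be found deterministically by Õ(√n) flow computations.*

*(ii) The turn table of a half-integral optimal solution of (3) can be found by an expected number Õ(√n) of flow computations. The answer is always correct.*

To deduce Theorem 1, take for Γ a star such that $\mu(s,t)=p:=4nU^2+1$ for $s\ne t$. Every multiflow costs at most $2nU^2$, and the maximum value is attained by a half-integral multiflow (apply Theorem 2 with a = 0). Hence a half-integral optimum of (3) solves (2).

Our method is as follows. The double covering network of [Ka] describes the paths that are exactly tight for a given l. In Section 2 we build a system of size Õ(m) that describes *all* constraints of (4) in a multiplicative neighbourhood of l, up to a factor O(log n) in their slacks. This is the main step. The system is not quite the dual of a flow problem, because of the vertex capacities. In Section 3 we show that Õ(1) flow computations nevertheless suffice to optimize over it. In Section 4 we use these local problems to follow a central path whose barrier involves only the variables l(v); this is why we get √n and not √m. Section 5 passes to exact solutions.

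Several tools are borrowed. Potentials with values in a tree come from [Ka, Hi1], and the gadget for a saturated vertex extends one in [BK]. We also use distance oracles [TZ, RTZ], short-step path following [Re], the doubling of two-variable systems [Ka, HMNT], and the isolation lemma [KS], which was applied to flows in [DS]. The half-integrality statements are not new, although the proof recovers them. Our bounds are weakly polynomial, and only the last step, the rounding of the multiflow, is randomized.

## 2. Geodesics and gates

Let l be feasible for (4). Extend it by zero to T and put

$$\lambda(uv):=a(uv)+\tfrac12(l(u)+l(v)),\qquad uv\in EG.$$

Let dist denote the λ-distance in G. A walk P between terminals has $\lambda(P)=a(P)+l(P)$, and its *slack* is $\operatorname{sl}(P):=\lambda(P)-\mu(P)$. The slack is nonnegative: cut P at the terminals, delete cycles and use the triangle inequality for μ. A T-path of zero slack is a *geodesic*.

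**(2.1)** *By one shortest path computation, ρ can be extended to a map $VG\to\Gamma$ with $d(\rho(u),\rho(v))\le\lambda(uv)$ for all $uv\in EG$.*

*Proof.* Root Γ at the point of some terminal. For $s\in T$ let π(s) be the depth of ρ(s). For each vertex v choose a terminal s(v) that maximizes $\pi(s)-\operatorname{dist}(s,v)$. For $v\in T$ we can and do take s(v) = v. Let π(v) be the larger of this maximum and 0. Let ρ(v) be the point of depth π(v) between the root and ρ(s(v)).

For any two points chosen on the root paths of s(u) and s(v), at depths π(u) and π(v), the distance is

$$\max\{\,|\pi(u)-\pi(v)|,\ \pi(u)+\pi(v)-h(u,v)\,\},\tag{5}$$

where $h(u,v):=\pi(s(u))+\pi(s(v))-\mu(s(u),s(v))$. This integer is twice the depth at which the two root paths part.

For an edge uv the first term of (5) is at most λ(uv). If the second term is larger than the first, then both depths are positive. It then equals $\mu(s(u),s(v))-\operatorname{dist}(s(u),u)-\operatorname{dist}(s(v),v)$, which is at most λ(uv) because slacks are nonnegative. •

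For the rest of this section l is positive on W, and its values are multiples of a number $\varepsilon=2^{-j}\le1$. Both j and $\log\max l$ are O(L).

The *image* I(e) of an edge e = uv is the segment of Γ between ρ(u) and ρ(v). Put $\delta(e):=\lambda(e)-|I(e)|\ge0$. Call e *long* if $|I(e)|\ge\lambda(e)/2$. For each long edge choose a *gate* in the middle third of its image. We take the gates to be distinct from each other and from the vertices of Γ, with dyadic depths of O(L) bits.

Now replace each gate by an edge of length zero. For each terminal s also attach a pendant edge of length zero at ρ(s). We define *darts* of two kinds. Each dart α sits at a vertex of G and has a gate g(α) and a *far side* H(α). The far side is one of the two parts into which an edge of length zero splits the tree.

- A long edge e = uv gives two darts, one at u and one at v, called *mates*. Their gate is the gate of e. The far side of the dart at v is the part that does not contain ρ(v).
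- A terminal s gives a *special* dart at s. Its gate is ρ(s), and its far side is the new leaf.

Two darts are *compatible* if their far sides are disjoint. For α at u and β at v put

$$o(\alpha,\beta):=d(g(\alpha),\rho(u))+d(\rho(v),g(\beta))-d(g(\alpha),g(\beta)).$$

By (2.1), $o(\alpha,\beta)\ge-\operatorname{dist}(u,v)$. If u = v, then o(α,β) is twice the length of the common part of the segments from ρ(v) to the two gates.

Let α be a dart of an edge e at an inner vertex v. Then $d(\rho(v),g(\alpha))\ge\lambda(e)/6\ge l(v)/12$. The *port* of α is the point at distance l(v)/12 from ρ(v) towards g(α). Darts at v with the same port have $o(\alpha,\beta)\ge l(v)/6$.

Darts at v with different ports are compatible, and for them o(α,β) is a multiple of ε. Let $b_v(\alpha,\beta)$ be the least of the numbers $0,\varepsilon,2\varepsilon,4\varepsilon,\dots$ that is at least o(α,β). Thus $o\le b_v\le2o$.

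We use the distance oracles of Thorup and Zwick [TZ], as derandomized in [RTZ], with logarithmic stretch.

**(2.2)** *In Õ(m) time one can deterministically find sets $B(v)\subseteq VG$ of size Õ(1), together with the distances from v to the members of B(v), with the following property. For all u, v there is $w\in B(u)\cap B(v)$ such that $\operatorname{dist}(u,w)+\operatorname{dist}(w,v)\le K\operatorname{dist}(u,v)$, where $K=O(\log n)$.*

Let Q be the set of $\xi\in\mathbf R^W$ for which there is a function y on the darts, zero on the special darts, that satisfies the following three groups of constraints.

For the mates α, β of a long edge e:

$$-y(\alpha)-y(\beta)\le\delta(e).\tag{6}$$

For darts α, β with different ports at an inner vertex v:

$$y(\alpha)+y(\beta)\le b_v(\alpha,\beta)+\xi(v).\tag{7}$$

For compatible darts α at u and β at v, and for $w\in B(u)\cap B(v)$:

$$y(\alpha)+y(\beta)\le o(\alpha,\beta)+2\operatorname{dist}(u,w)+2\operatorname{dist}(w,v)+l(u)+l(v).\tag{8}$$

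The right-hand sides of (6) and (8) are nonnegative. Increasing a coordinate of ξ keeps it in Q. Let γ be the largest power of two not exceeding $1/(6K+37)$, and extend ξ by zero to T.

**(2.3) Lemma.** *(i) If l + ξ is feasible for (4) and ξ ≤ l, then ξ ∈ Q. (ii) If ξ ∈ Q and ξ ≥ −l, then l + γξ is feasible for (4).*

*Proof.* (i) Form a digraph with vertices $\alpha^+,\alpha^-$ for each dart α, and identify all copies of special darts to a single vertex 0. A constraint (6) gives the arcs $(\alpha^+,\beta^-)$ and $(\beta^+,\alpha^-)$. A constraint (7) or (8) gives the arcs $(\alpha^-,\beta^+)$ and $(\beta^-,\alpha^+)$. The weight of an arc is the right-hand side of its constraint.

It suffices to show that no simple cycle has negative weight. Indeed, there is then a potential p with $p(\text{head})-p(\text{tail})$ at most the weight of each arc, and $y(\alpha):=(p(\alpha^+)-p(\alpha^-))/2$ satisfies (6)–(8).

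A cycle alternately passes from a dart α to a compatible dart β, by (7) or (8), and from β to its mate β′, by (6). Since H(β′) is the complement of H(β), we have $H(\alpha)\subseteq H(\beta')$. The inclusion is strict when (7) is used, because α and β then have different gates. So a cycle avoiding 0 does not use (7), and its weight is nonnegative.

Consider a simple cycle through 0. It starts with the special dart of a terminal s and ends with that of a terminal t. The far sides are nested, so the gates met by the cycle lie in order on the segment from ρ(s) to ρ(t). Hence μ(s,t) is the sum of $d(g(\alpha),g(\beta))$ over the steps of types (7) and (8).

Build an s−t walk P in G from the long edges of the cycle, inserting a shortest u−w path and a shortest w−v path for each step (8). Then

$$\operatorname{sl}(P)=\sum_{(6)}\delta(e)+\sum_{(7)}o(\alpha,\beta)+\sum_{(8)}\big(o(\alpha,\beta)+\operatorname{dist}(u,w)+\operatorname{dist}(w,v)\big).$$

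Since ξ ≤ l, the sum of ξ along an inserted u−w−v walk, ends included, is at most $\operatorname{dist}(u,w)+\operatorname{dist}(w,v)+l(u)+l(v)$. Every other occurrence of a vertex v in P belongs to a step (7), whose weight includes ξ(v). So the weight of the cycle is at least $\operatorname{sl}(P)+\xi(P)$. This is the slack of P for the feasible vector l + ξ, and is therefore nonnegative.

(ii) Clearly l + γξ ≥ 0. Let P be a T-path from s to t, and let S be the segment from ρ(s) to ρ(t). The images of the edges of P form a walk in Γ that covers S. Assign each point of S to the first edge of P whose image contains it, and let $S_e$ be the set assigned to e.

An initial part of the walk meets S in an initial subsegment. So the sets $S_e$ are intervals, arranged along S in the order of P, and I(e) traverses $S_e$ in the direction from ρ(s) to ρ(t). Moreover,

$$\operatorname{sl}(P)=\sum_{e\in P}(\lambda(e)-|S_e|).$$

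Say that e is *kept* if $|S_e|>\frac23\lambda(e)$. The other edges of P have total length at most 3 sl(P). A kept edge is long, and its gate lies in the interior of $S_e$.

Deleting the kept edges splits P into subpaths $P_i$, which may be single vertices. Let $P_i$ run from $u_i$ to $v_i$. Let $\alpha_i$ be the dart at $u_i$ of the preceding kept edge, and $\beta_i$ the dart at $v_i$ of the following one. At the two ends of P use the special darts of s and t. By the order and directions just established, $\alpha_i$ and $\beta_i$ are compatible.

Put $\Lambda_i:=\lambda(P_i)$ and $\sigma_i:=o(\alpha_i,\beta_i)+\Lambda_i\ge0$. Then

$$\sum\Lambda_i\le3\operatorname{sl}(P),\qquad\sum_{e\text{ kept}}\delta(e)+\sum\sigma_i=\operatorname{sl}(P).\tag{9}$$

We claim that

$$y(\alpha_i)+y(\beta_i)\le\xi(P_i)+19\sigma_i+(2K+6)\Lambda_i.\tag{10}$$

If $P_i$ is a single inner vertex at which the two darts have different ports, this follows from (7) and $b_v\le2o$.

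In all other cases $l(P_i)\le2\Lambda_i+6\sigma_i$. Indeed, if $P_i$ has an edge then $l(P_i)\le2\Lambda_i$. If it is a terminal then $l(P_i)=0$. If it is an inner vertex and the ports coincide then $l(P_i)\le6\sigma_i$. Apply (8) with the vertex w given by (2.2):

$$y(\alpha_i)+y(\beta_i)\le\sigma_i+2K\Lambda_i+2l(P_i).$$

As $\xi(P_i)\ge-l(P_i)$, the right-hand side is at most $\xi(P_i)+\sigma_i+2K\Lambda_i+3l(P_i)$, and (10) follows.

Add the inequalities (10) and the constraints (6) of the kept edges. All values of y cancel, and (9) gives

$$0\le\xi(P)+(6K+37)\operatorname{sl}(P).$$

Hence $\operatorname{sl}(P)+\gamma\xi(P)\ge0$. •

There may be quadratically many constraints (8). Call an inequality *simple* if it involves at most two variables, each with coefficient ±1.

**(2.4)** *In Õ(m) time the constraints (8) can be replaced by Õ(m) simple inequalities in y and auxiliary variables.*

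*Proof.* The right-hand side of (8) has the form $A_w(\alpha)+A_w(\beta)-d(g(\alpha),g(\beta))$. Let $e_\alpha$ be the edge of length zero that defines H(α), and let $p_\alpha$ be its end in H(α). Then α and β are compatible if and only if the path from $p_\alpha$ to $p_\beta$ begins with $e_\alpha$ and ends with $e_\beta$.

Make all degrees in the tree at most three by further edges of length zero. Split the tree recursively, each time at an edge that leaves a constant fraction of the vertices on either side. Each vertex lies in O(log m) pieces. Any two vertices are separated for the first time by a unique splitting edge q, which lies on the path between them.

Fix w and q, and let $\bar q$ be an end of q. Consider the darts α such that:

- α sits at a vertex u with $w\in B(u)$;
- $p_\alpha$ lies in the piece split by q;
- the path from $p_\alpha$ through q begins with $e_\alpha$.

They form two groups, according to the side of q on which $p_\alpha$ lies. Darts in different groups are compatible, and $d(g(\alpha),g(\beta))=d(g(\alpha),\bar q)+d(\bar q,g(\beta))$. Every constraint (8) arises in this way.

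Take a new variable $y_{w,q}$. Impose $y(\alpha)\pm y_{w,q}\le A_w(\alpha)-d(g(\alpha),\bar q)$, with the plus sign on one group and the minus sign on the other. Eliminating $y_{w,q}$ gives back exactly the constraints (8) between the groups. Each dart occurs for Õ(1) pairs (w,q). •

## 3. Networks with junctions

We first recall the double covering. Call a matrix *bidirected* if each column has at most two nonzero entries, each equal to ±1.

**(3.1)** *Let A be bidirected, and suppose that $\min\{bx\mid Ax=r,\ 0\le x\le u\}$ has an optimum, where entries of u may be infinite. Optimal primal and dual solutions are found by two minimum-cost flow problems of linear size. If r and u are integral, the primal solution is half-integral. In particular, all vertices of the polyhedron are then half-integral.*

*Proof.* For row i take vertices $i^+,i^-$ with divergences $r_i,-r_i$. Take one more vertex with divergence zero. A column with signs σ, τ in rows i, j gives the arcs $(i^\sigma,j^{-\tau})$ and $(j^\tau,i^{-\sigma})$, each with the cost and capacity of the column. The extra vertex stands for a missing row.

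A solution x gives a flow when placed on both arcs. Conversely, a flow gives a solution by averaging the two arcs. Likewise an optimal potential p gives the dual solution $(p(i^+)-p(i^-))/2$.

To find p, join a new root by arcs of cost zero to all vertices of the residual graph of an optimal flow. Send one unit from the root to each vertex at minimum cost, ignoring capacities. The distances from the root are read off the arcs used. •

A *junction program* has a finite set of variables y(α), a solvable system of simple inequalities, and a family of *junctions*. A junction v consists of:

- a set $X_v$ of variables and a capacity $c_v\ge0$;
- partitions $\Pi_0,\dots,\Pi_J$ of $X_v$, each refining the previous one;
- numbers $b_0\le\dots\le b_J$.

A pair $\{\alpha,\beta\}\subseteq X_v$ is *allowed* if $\Pi_J$ separates it. Its *price* $b_v(\alpha,\beta)$ is $b_j$ for the least j such that $\Pi_j$ separates it. The task is to minimize

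$$\Phi(y):=\sum_vc_v\max\Big\{0,\ \max_{\{\alpha,\beta\}\text{ allowed at }v}\big(y(\alpha)+y(\beta)-b_v(\alpha,\beta)\big)\Big\}\tag{11}$$

subject to the simple inequalities.

Regard an allowed pair as the inequality $y(\alpha)+y(\beta)\le b_v(\alpha,\beta)$. A *circulation* x assigns nonnegative amounts to the simple inequalities and the allowed pairs, subject to two conditions. First, the left-hand sides, weighted by x, sum to zero; this is one *conservation equation* for each variable. Second, the restriction $x_v$ of x to the pairs of v has total amount $|x_v|\le c_v$.

The cost C(x) is the weighted sum of the right-hand sides. By linear programming duality $C(x)+\Phi(y)\ge0$, with equality for optimal x and y.

**(3.2) Lemma.** *Suppose that the number of simple inequalities and $\sum|X_v|$ are Õ(m), that J = Õ(1), and that the data are dyadic numbers of Õ(1) bits. Given $\zeta=2^{-\tilde O(1)}$, one can find a circulation x and a feasible y with $C(x)+\Phi(y)\le\zeta$ by Õ(1) flow computations.*

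*Proof.* We use two gadgets for a junction v, both described by bidirected matrices.

*The hub of total h* represents the assignments to allowed pairs whose total amount is exactly h. Its variables are the degrees $x(\alpha)\ge0$ for $\alpha\in X_v$, subject to $x(X_v)=2h$ and $x(S)\le h$ for $S\in\Pi_J$. Its cost is

$$b_0h+\sum_{j<J}(b_{j+1}-b_j)\sum_{S\in\Pi_j}\max\{0,x(S)-h\}.\tag{12}$$

This is a flow on the tree of classes, with at most two parallel arcs for each class.

Any assignment with these degrees puts at least $x(S)-h$ on pairs inside S, so it costs at least (12). Conversely, lay out the elements of $X_v$ as arcs of lengths x(α) on a circle of length 2h, so that every class is an arc. Pair antipodal points. This *antipodal pairing* uses $O(|X_v|)$ pairs and puts exactly $\max\{0,x(S)-h\}$ inside each class S. Hence it uses only allowed pairs and costs exactly (12).

*The bicliques* are defined as follows. Number the classes of $\Pi_j$ in binary. Each bit splits $X_v$ into two parts, and the pairs meeting both parts form a biclique of price $b_j$. These pairs are allowed and have price at most $b_j$. Every allowed pair lies in a biclique of exactly its own price; assign it to one such biclique.

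A biclique with a bound on its total amount is represented by two new vertices, which collect the degrees of the two parts, and one capacitated edge between them. Let q = Õ(1) be a power of two, at least 2 and at least the number of bicliques of any junction.

Start with x = 0. Given a circulation x, put $z:=|x_v|$, and let $z_\kappa$ be the amount on the pairs assigned to the biclique κ. Replace each junction v by a hub of total z/2 together with its bicliques, where κ has capacity

$$z_\kappa/2+(c_v-z)/q.$$

Solve this *restricted problem* by (3.1), and let C′ be its optimum. The hub and the bicliques of v carry at most $c_v$ in total. So the solution gives a circulation x′ with Õ(m) positive entries and $C(x')\le C'$.

**Claim.** *Let $x^*$ be any assignment to the allowed pairs of v with $z^*:=|x^*|\le c_v$. The gadgets of v can represent $(1-1/q)x_v+x^*/q$ at no more than its cost.*

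If $z^*>z$, put

$$\Big(\frac12-\frac1q\Big)x_v+\frac{z}{qz^*}\,x^*\ \text{ in the hub},\qquad\frac12x_v+\frac{z^*-z}{qz^*}\,x^*\ \text{ in the bicliques}.$$

If $z^*\le z$ and z > 0, put

$$\Big(\frac12-\frac{z^*}{qz}\Big)x_v+\frac1q\,x^*\ \text{ in the hub},\qquad\Big(\frac12-\frac{z-z^*}{qz}\Big)x_v\ \text{ in the bicliques}.$$

In both cases the coefficients are nonnegative, the hub receives exactly z/2, and the capacities are respected. The case $z=z^*=0$ is trivial. This proves the claim.

Let y be the optimal multipliers of the conservation equations in the restricted problem. The amounts on the simple inequalities have no upper bounds, so y satisfies these inequalities. Let $R_v$ be the linear function that gives a pair of v the reduced price $b_v(\alpha,\beta)-y(\alpha)-y(\beta)$.

By Lagrangian duality, C′ is the sum over v of the minimum reduced cost within the gadgets of v. The minima of $R_v(x^*)$ over $|x^*|\le c_v$ add up to −Φ(y). Also $\sum R_v(x_v)\le C(x)$, by conservation and the feasibility of y. The claim therefore gives

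$$C(x')\le C'\le(1-1/q)\,C(x)-\Phi(y)/q.\tag{13}$$

Let $C^*$ be the minimum cost of a circulation. Since $-\Phi(y)\le C^*\le C(x')$, inequality (13) implies both

$$C(x')-C^*\le(1-1/q)(C(x)-C^*)\qquad\text{and}\qquad C(x)+\Phi(y)\le q\,(C(x)-C^*).$$

The simple inequalities have a solution with entries at most $2^{\tilde O(1)}$ in absolute value, so $C(0)-C^*\le2^{\tilde O(1)}$. Hence Õ(1) repetitions suffice. Each adds O(log q) bits to the common denominator, so all numbers keep Õ(1) bits. •

## 4. Algorithm

Let opt be the optimum of (4). In this section we prove the following.

**(4.1)** *A feasible l with $cl<\mathrm{opt}+1/2$ can be found deterministically by Õ(√n) flow computations.*

For t > 0 and feasible l > 0 put

$$F_t(l):=t\,cl-\sum_{v\in W}\ln l(v).$$

Let $l_t$ be the minimizer of $F_t$ over the feasible set, and put $\Delta_t(l):=F_t(l)-F_t(l_t)$. Write $\varphi(u):=u-\ln(1+u)\ge0$. Products and quotients of vectors are taken coordinatewise. If $l=l_t(1+w)$, then the first-order optimality of $l_t$ gives

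$$\sum\varphi(w_v)\le\Delta_t(l).\tag{14}$$

Comparing l with the midpoint of l and an optimal solution of (4), we get $t(cl-\mathrm{opt})/2\le\Delta_t(l)+n\ln2$. Hence

$$cl\le\mathrm{opt}+3n/t\quad\text{whenever }\Delta_t(l)\le1.\tag{15}$$

The parameter will satisfy $1/(2U^2)\le t\le12n$. Put η := 1/400, and let ε be the largest power of two not exceeding $\gamma\eta/(12n^2U)$. After every step we round l up to multiples of ε. This preserves feasibility and increases $F_t$ by at most γη. Since $\mathrm{opt}\le nU^2$, (15) shows that every iterate has O(L) bits, as assumed in Section 2.

**(4.2)** *If $\Delta:=\Delta_t(l)\le1$, then Õ(1) flow computations give a feasible rounded l′ > 0 with $\Delta_t(l')\le(1-\gamma/16)\Delta+3\gamma\eta$.*

*Proof.* Put $g_v:=t\,c(v)l(v)-1$. Then

$$F_t(l(1+u))-F_t(l)=\sum\big(g_vu_v+\varphi(u_v)\big).$$

We replace φ by the convex piecewise linear function

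$$\psi(u):=\max\Big\{0,\ \max_{0\le j\le j_0}\big(2^{1-j}|u|-4^{-j}\big)\Big\},$$

where $j_0=O(\log n)$ is chosen so that $4^{-j_0}\le\eta/n$. We have $\psi(u)\le u^2$ everywhere, $\psi(u)\ge u^2/2-\eta/n$ for $|u|\le1$, and $\psi(u)\ge u$ for u ≥ 1. Also $\varphi(u)\le u^2$ for $u\ge-1/2$, and $\varphi(u)\le u$ for u ≥ 0. As γ ≤ 1/2, it follows that

$$\varphi(\gamma u)\le\gamma(\psi(u)+\eta/n)\quad\text{for all }u\ge-1.\tag{16}$$

Consider the local problem

$$\text{minimize }M(u):=\sum\big(g_vu_v+\psi(u_v)\big)\ \text{ subject to }\ u\ge-1,\ lu\in Q.\tag{17}$$

Write $l_t=l(1+u^*)$. In (14) we have $1+w_v=1/(1+u^*_v)$ and $\varphi(w_v)\ge-1-\ln(1+w_v)$. So Δ ≤ 1 implies $-1<u_v^*\le e^2-1<7$. On this range $\varphi(u)\ge u^2/16$.

The vector $l(1+u^*/16)$ is feasible by convexity. By (2.3)(i), $u^*/16$ is therefore feasible for (17), and

$$M(u^*/16)\le\frac1{16}\sum\big(g_vu_v^*+(u_v^*)^2/16\big)\le-\Delta/16.$$

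Next we write (17) as a junction program, in terms of ξ = lu. The v-th term of M is a convex function of ξ(v) with O(log n) pieces. Since $g_v>-1$, it has a minimizer $\xi_{v,0}\le l(v)$ on $[-l(v),\infty)$. As Q is closed upwards, we may require $\xi(v)\ge\xi_{v,0}$. On that range the term is a constant plus

$$\sum_ic_{v,i}\max\{0,\xi(v)-\xi_{v,i}\},$$

where $c_{v,i}\ge0$ and $\xi_{v,0}<\xi_{v,1}<\dots$ are dyadic. For given y, the best ξ(v) is the least number that is at least $\xi_{v,0}$ and satisfies (7). With this choice the i-th summand is a term of (11), on the darts at v, with capacity $c_{v,i}$ and prices $b_v(\alpha,\beta)+\xi_{v,i}$.

These prices do come from nested partitions. Let $\theta_j$ run through $0,\varepsilon,2\varepsilon,4\varepsilon,\dots$ until it exceeds l(v). Put α and β in the same class of $\Pi_j$ if they have the same port or $o(\alpha,\beta)>\theta_j$. This is an equivalence relation because Γ is a tree. There are O(L) partitions, and the last is the partition by ports. They are found in nearly linear time by sorting the gates along a tour of Γ.

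The simple inequalities are (6) and those from (2.4). They are solvable, since y = 0 satisfies (6) and (8).

Round the $c_{v,i}$ up to dyadic numbers of O(L) bits. This nowhere decreases the objective. With enough bits, it increases the objective by at most η/2 at all points with ξ ≤ l. These include the point obtained from $lu^*/16$ by raising each coordinate to at least $\xi_{v,0}$. So (3.2), with accuracy η/2, gives a vector u feasible for (17) with $M(u)\le-\Delta/16+\eta$.

By (2.3)(ii), the positive vector $l(1+\gamma u)$ is feasible for (4). By (16), its $F_t$-value is at most $F_t(l)+\gamma(M(u)+\eta)$. Rounding it up gives l′. •

Since 48η < 1/8, applying (4.2) O(1/γ) = O(log n) times reduces $\Delta_t$ from at most 1 to at most 1/4. The set Q is rebuilt each time.

**(4.3)** *If $\Delta_t(l)\le1/4$ and $t'=(1+\beta)t$ with $0<\beta\le1/(2\sqrt n)$, then $\Delta_{t'}(l)\le1$.*

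*Proof.* For any feasible $\tilde l=l_t(1+w)>0$ we have

$$F_{t'}(\tilde l)-F_{t'}(l_t)=(1+\beta)\Delta_t(\tilde l)+\beta\sum\ln(1+w_v).\tag{18}$$

By (14), this is at least $\sum((1+\beta)w_v-\ln(1+w_v))$. Each term of this sum is at least $\ln(1+\beta)-\beta\ge-\beta^2/2$. So $F_{t'}(l_{t'})\ge F_{t'}(l_t)-n\beta^2/2$.

On the other hand, $\beta\ln(1+w)\le\varphi(w)+\beta^2$ for all w > −1, since $(1+\beta)\ln(1+w)-w$ is largest at w = β. For $\tilde l=l$, (14) therefore bounds (18) by $(2+\beta)\Delta_t(l)+n\beta^2$. Altogether $\Delta_{t'}(l)\le5/8+3/8=1$. •

*Proof of (4.1).* Start with a power of two t in $[1/(2U^2),1/U^2]$. The unconstrained minimizer of $F_t$ has $l(v)=1/(t\,c(v))\ge U$. It is feasible, because every T-path has an inner vertex. Round it up.

Now repeat the following stage. Reduce $\Delta_t$ to at most 1/4 by (4.2). Then multiply t by 1 + β, where $1/(4\sqrt n)\le\beta\le1/(2\sqrt n)$ is chosen so that t remains dyadic with O(L) bits. By (4.3), $\Delta_t\le1$ at the start of every stage. After $O(\sqrt n\,L)$ stages we have t > 6n, and (15) gives the result. •

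## 5. Half-integral solutions

**(5.1)** *From a feasible l with O(L) bits one can find, in Õ(m) time, a half-integral feasible l′ with $cl'\le cl$.*

*Proof.* Take s(v), π(v) and h(u,v) from (2.1), and put $p^\pm(v):=\pi(v)\pm l(v)/2$. These numbers satisfy

$$p^-(v)\le p^+(v),\qquad0\le p^-(v)+p^+(v)\le2\pi(s(v))\qquad(v\in VG),$$

and $p^\pm(s)=\pi(s)$ for $s\in T$. By (5), they also satisfy, for each edge uv and both orders of its ends,

$$p^-(u)-p^+(v)\le a(uv),\qquad p^-(u)+p^-(v)\le a(uv)+h(u,v).$$

All constants in this system are integers.

Conversely, any solution of the system gives a feasible vector $p^+-p^-$. To see this, place v at depth $(p^-(v)+p^+(v))/2$ on the root path of s(v). By (5), no edge is shorter than its image, so every T-path P has length at least μ(P).

For $0\le\theta<1$ put $r_\theta(x):=(\lfloor x+\theta\rfloor+\lceil x-\theta\rceil)/2$. This function is nondecreasing and odd, and it commutes with adding integers. Applying it to all $p^\pm(v)$ therefore preserves the system. Its mean over θ is x, so some θ does not increase the objective. The objective is a step function of θ with O(n) steps, and the best θ is found by sorting. •

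The same rounding, applied to any optimal l, shows that opt is half-integral. Hence (4.1) and (5.1) together give an optimal solution of (4). This proves Theorem 2(i).

We turn to Theorem 2(ii), and assume first that a is positive. Let l be a half-integral optimal solution of (4), with ρ as in (2.1). Call an edge *tight* if $|I(e)|=\lambda(e)$. Its image then has positive length. Partition the tight edges at an inner vertex v into *classes*, according to the direction in which their images leave ρ(v).

A walk in a tree that never turns back is a shortest path. So the geodesics are exactly the T-paths of tight edges that change class at each inner vertex.

For a function x ≥ 0 on the tight edges, let z(v) be half the sum of x over the edges at v. Let Z be the polytope given by

$$x(S)\le z(v)\le c(v)\quad\text{for all }v\in W\text{ and all classes }S\text{ at }v.$$

For $x\in Z$, the antipodal pairing of Section 3 gives a turn table with O(m) entries in which no class is paired with itself. A walk that follows the table never turns back in Γ. So it is simple and extends to a geodesic. Repeatedly subtracting such paths decomposes x into a multiflow whose objective in (3) is $\sum l(v)z(v)$. The table and the multiflow are half-integral if x and z are.

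Conversely, by complementary slackness an optimal multiflow uses only geodesics, so its edge loads lie in Z. Thus the maximum of $\sum l(v)z(v)$ on Z is opt.

**(5.2)** *At every vertex of Z, both x and z are half-integral.*

*Proof.* Fix a vertex x. At each v with z(v) = c(v), impose this equality; the constraints at v are then those of a hub of total c(v). At every other v, drop the capacity constraint. Express the remaining constraints there by nonnegative variables on the pairs of distinct classes, whose sum at each class S is x(S).

We obtain a bidirected system with integer data. Its projection to the edge variables coincides near x with a face of Z. So x is a vertex of the projection and lifts to a vertex of the system, which is half-integral by (3.1). Each z(v) is either c(v) or a sum of pair variables. •

We use the following form of the isolation lemma [KS]. Let $\mathcal V$ be a nonempty set of vectors in $\{0,\dots,D\}^m$, and choose r uniformly from $\{0,\dots,2Dm\}^m$. Then, with probability at least 1/2, exactly one member of $\mathcal V$ minimizes the inner product with r.

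Apply this with D = 2U to the vectors 2x, where x runs over the vertices of Z that maximize $\sum l(v)z(v)$. Then consider the problem

$$\text{minimize }\sum r(e)x(e)-32m^2U^2\sum l(v)z(v)\ \text{ over }x\in Z.\tag{19}$$

The first sum lies between 0 and $4m^2U^2$. At a vertex of Z the first sum is a multiple of 1/2, and $\sum l(v)z(v)$ is a multiple of 1/4. So, with probability at least 1/2, one vertex $x^*$ is optimal for both (3) and (19), and every other vertex is worse in (19) by at least 1/2.

Problem (19) is the circulation problem of a junction program. There is a variable for each tight edge and each of its inner ends. Each tight edge gives a simple inequality: minus the sum of its variables is at most its coefficient in (19). Each inner vertex v gives a junction of capacity c(v), with the partition into classes as $\Pi_0$ and with price zero.

By (3.2), Õ(1) flow computations give $x\in Z$ within 1/(16U) of the optimum of (19). In the favourable event, any expression of x as a convex combination of vertices puts weight at most 1/(8U) outside $x^*$. All coordinates in Z lie in [0,U], so $|x(e)-x^*(e)|\le1/8$ for every e.

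Round x to the nearest half-integers. Check that the result lies in Z, that z is half-integral, and that $\sum l(v)z(v)=cl$. If so, output its turn table, whose optimality is certified by l. Otherwise repeat with a new r. The expected number of trials is at most two.

Finally, let a be arbitrary. Replace a by Da + 1 and μ by Dμ, where D is a positive integer. By the above, the new problem has a half-integral optimum for every D. There are only finitely many half-integral multiflows, so letting D grow shows that (3) has a half-integral optimum too.

The added unit costs change the objective by at most 2nU. Hence, for D := 4nU + 1, every half-integral optimum of the new problem is optimal for (3). The new data still have O(L) bits. This completes the proof of Theorem 2. •
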